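\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,paralist,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}

\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\W{\mathcal{W}}
\def\N{\mathcal{N}}
\def\B{\mathcal{B}}
\def\w{\mathbf{w}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\e{\mathbf{e}}
\def\wt{\widetilde{\w}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Stochastic Optimization of Smooth and Strongly Convex Functions: The Optimal Rate Is First Linear, Then Doubly Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic approximation converges linearly when the random functions are nonnegative and smooth, their expectation is strongly convex, and the minimal risk is zero. We determine how much faster any method can be. Let $\lambda$ be the modulus of strong convexity, $\kappa$ the condition number, $d$ the dimensionality, and $R$ a bound on the norm of the minimizer. First, we construct problems on which excess risk $\epsilon$ at confidence $1-\delta$ requires
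\[
\frac{1}{\ln\frac{\kappa}{\kappa-1}}\,\ln\left(\frac{d}{\delta}\ln\Big(1+\frac{\lambda R^2}{d\epsilon}\Big)\right)-O(\kappa)
\]
samples, even if each sampled function is revealed in full. Second, we match this bound up to an \emph{additive} $O(\kappa)$ by running stochastic gradient descent repeatedly on the same samples, with Gaussian noise between passes. Thus, the optimal rate is linear for about $\kappa\ln(d/\delta)$ samples and doubly exponential afterwards. Third, we show that the linear rate is optimal in the number of gradient evaluations, already for $d=1$. At constant confidence, these results give the optimal order of the sample size for every number of passes and every value of the minimal risk.
\end{abstract}

\section{Introduction}
Many problems in statistics and machine learning ask for a minimizer of an expectation,
\begin{equation}\label{eqn:so}
\min_{\w\in\W}\ F(\w)=\E_{f\sim\P}[f(\w)],
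\end{equation}
where $\W\subseteq\R^d$ is closed and convex, and $\P$ is accessible only through independent samples $f_1,\ldots,f_T$. The quality of a solution $\wt$ is its excess risk $F(\wt)-F_*$, where $F_*=F(\w_*)$ is the optimal value of (\ref{eqn:so}). Stochastic approximation (SA) evaluates one gradient of each sample and then discards it. Other methods, including sample average approximation (SAA), keep the samples and return to them.

\citet{ZZ19} study SA when $f$ is nonnegative and $L$-smooth and $F$ is $\lambda$-strongly convex. The individual functions need not be convex. With $\kappa=L/\lambda$, they prove expected risk bounds of $O(1/[\lambda T^\alpha]+\kappa F_*/T)$ for constant $\alpha>1$ and $T\geq\kappa^\alpha$, and of $O(2^{-\Omega(T/\kappa)}+F_*)$. The two were later merged into $O(e^{-\Omega(T/\kappa)}+\kappa F_*/T)$, whose second term is optimal \citep{Stich19,WS21}. What remains is the first term, which governs the small-risk regime: \emph{is linear convergence the best that $T$ samples allow?}

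In expectation the answer is yes, for a simple reason. If $f$ equals $\frac L2(w-w_*)^2$ with probability $1/\kappa$ and is zero otherwise, then all $T$ samples are zero with probability $(1-1/\kappa)^T$. Outside this rare event, however, the samples reveal $w_*$ exactly. The example therefore says nothing about the accuracy that can be reached with probability $0.99$ once $T\geq5\kappa$.

This paper answers the question at a prescribed confidence $1-\delta$. The answer depends on the quantity
\begin{equation}\label{eqn:H}
H=d\ln\Big(1+\frac{\lambda R^2}{d\epsilon}\Big),
\end{equation}
where $\epsilon$ is the target excess risk and $R\geq\|\w_*\|$. Our contributions are as follows.
\begin{compactitem}
\item First, we construct problems with $F_*=0$ on which every algorithm fails with probability $\Omega(\min\{1,H(1-1/\kappa)^T\})$. In particular, no finite sample size suffices for all accuracies, even when $d=1$ and the sampled functions are known completely.
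\item Second, we give a first-order algorithm that matches this bound, which determines the sample complexity to within $11\kappa$ samples. For fixed $d$ and $\delta$, the complexity grows as $\kappa\ln\ln(1/\epsilon)$, whereas the bounds above give $\kappa\ln(1/\epsilon)$.
\item Third, we prove that $\Omega(\kappa\ln(1/\epsilon))$ gradient evaluations are necessary in every dimensionality, whether or not samples are reused. Combining the three results, the sample complexity with $P$ passes at constant confidence is
\[
\Theta\Big(\kappa\ln H+\frac{\kappa}{P}\ln\frac{\lambda R^2}{\epsilon}+\frac{\kappa F_*}{\epsilon}\Big).
\]
\end{compactitem}

\section{Related Work}
We discuss upper bounds, lower bounds, and the reuse of samples in turn.

\subsection{Upper Bounds for Small Risk}
Rates that improve with $F_*$ rest on the self-bounding property of smooth nonnegative functions \citep{SST10}. Under strong convexity, \citet{MB11}, \citet{NSW14} and \citet{ZZ19} show that variants of stochastic gradient descent (SGD) converge linearly down to a level set by the noise at the optimum. The analysis of \citet{Stich19} yields $O(LR^2e^{-T/(4\kappa)}+\kappa F_*/T)$, and \citet{WS21} obtain an accelerated minibatch version for convex $f$. For SAA, the fast rates of \citet{ZYJ17} require a sample size of order $\kappa d\log(1/\epsilon)$ when $f$ is convex, and $\kappa^2d\log(1/\epsilon)$ when only the empirical average is convex.

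\subsection{Lower Bounds}
The closest lower bound is that of \citet{WS21}. For arbitrary learning rules and initial excess risk $\Delta$, they prove an expected excess risk of $\Omega(\Delta\mathbf 1\{T\leq\kappa/2\}+\min\{\kappa F_*/T,\Delta\})$, and point out the gap between the indicator and the exponential term. \citet{CCD21} show that their geometric rates in expectation for interpolation problems are unimprovable under a growth condition. The distinction between oracle complexity and sample complexity is emphasized by \citet{FSS19}.

Hiding information behind Bernoulli coins is a standard device. \citet{ACD19} use it along a high-dimensional chain. \citet{NDDG26} give each sample its own coins on such a chain, and obtain lower bounds under interpolation and sample reuse for objectives that are not strongly convex. A hard instance summed over infinitely many levels appears in the asymptotic lower bounds of \citet{HJ26} for non-smooth problems. In our construction the coins sit on a Cantor tree, and the main task is to keep a digit hidden from an algorithm that sees the entire function while the expectation stays strongly convex.

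\subsection{Reuse of Samples}
Adding noise so that data can be consulted again is a basic tool of adaptive data analysis \citep{DFH15}. The closest work to our algorithm is that of \citet{JKSW25}. They show that an iterative method can use the same samples in all of its subproblems, provided that each is solved to high accuracy and the solution is perturbed by uniform noise. Their applications combine sample queries with full-batch queries and are stated up to logarithmic factors. Our algorithm applies this principle to passes of SGD. What we add is an analysis precise enough to identify the logarithmic factor, including its leading constant.

\section{Our Results}
After stating the assumptions, we give the lower bound on samples, the matching algorithm, and the lower bound on gradients.

\subsection{Assumptions}
\begin{ass}\label{ass:1}
Almost surely, $f\geq0$ on $\R^d$. Its expectation $F$ is finite.
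\end{ass}
\begin{ass}\label{ass:2}
Almost surely, $\|\nabla f(\w)-\nabla f(\w')\|\leq L\|\w-\w'\|$ for all $\w,\w'\in\R^d$.
\end{ass}
\begin{ass}\label{ass:3}
The function $F(\w)-\frac\lambda2\|\w\|^2$ is convex on $\W$, where $0<\lambda<L$.
\end{ass}
\begin{ass}\label{ass:4}
The minimizer of $F$ over $\W$ satisfies $\|\w_*\|\leq R$.
\end{ass}
The algorithm knows $\W$, $L$, $\lambda$ and $R$. Throughout the paper, we write
\[
q=1-\frac1\kappa,\qquad \tau=\frac{1}{\ln(1/q)}\in(\kappa-1,\kappa),\qquad M=\frac{\lambda R^2}{\epsilon}.
\]
Then $H=d\ln(1+M/d)$, and $\ln(1+M)\leq H\leq M$.

\paragraph{Remark 1} These conditions relate to those of \citet{ZZ19} as follows.
\begin{compactitem}
\item We impose Assumptions~\ref{ass:1} and \ref{ass:2} on all of $\R^d$, because the proof of the self-bounding property evaluates $f$ at a point that may lie outside $\W$.
\item We do not assume a gradient bound $G$. If one is available, every point of $\W$ is within $G/\lambda$ of $\w_*$, so Assumption~\ref{ass:4} holds with $R=G/\lambda$ after a translation.
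\item In every statement that involves a lower bound, $\W$ is any closed convex set containing the ball of radius $R$ around the origin. If $\W$ equals this ball, the instances of Theorems~\ref{thm:lower} and \ref{thm:query} also have gradients bounded by $2LR$ on $\W$.
\end{compactitem}

\subsection{The Number of Samples}
Here an algorithm is any measurable, possibly randomized, map from the functions $f_1,\ldots,f_T$ to a point $\wt\in\W$. Its computation is unrestricted.

\subsubsection{A Lower Bound for All Algorithms}
\begin{thm}\label{thm:lower}
Let $d\geq1$, $\kappa>1$ and $0<\epsilon\leq\lambda R^2/10$. For every $T$ and every algorithm, there is a distribution satisfying Assumptions~\ref{ass:1}--\ref{ass:4} with $F_*=0$ such that
\[
\Pr\big[F(\wt)-F_*>\epsilon\big]\geq\frac12\cdot\frac{Hq^T}{Hq^T+200}.
\]
Consequently, a failure probability of at most $\delta\leq1/4$ requires $T\geq\tau\ln\frac{H}{800\delta}$.
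\end{thm}

\paragraph{Remark 2} The bound has the form of a coupon collector's estimate. In our instances, the coordinates of $\w_*$ lie in a Cantor set, and any $\epsilon$-optimal solution identifies $\Omega(H)$ of their binary digits. A sample displays each digit with probability about $1/\kappa$. Where it does not, the sampled function has zeros on both sides, and later digits do not tell which side contains $\w_*$.

\subsubsection{Noisy Multi-pass Gradient Descent (NMGD)}
Fix samples $f_1,\ldots,f_{T_1}$, and let $\Pi_\W$ be the Euclidean projection onto $\W$. One pass of SGD defines a map $\Phi:\R^d\to\W$ by
\begin{equation}\label{eqn:pass}
\w_1=\Pi_\W[\x],\qquad \w_{t+1}=\Pi_\W\Big[\w_t-\frac1L\nabla f_t(\w_t)\Big],\qquad \Phi(\x)=\w_{T_1+1}.
\end{equation}
This map reduces the expected squared error of a starting point that is independent of the samples. The point $\Phi(\x)$ is not independent of them, so the guarantee cannot simply be applied twice.

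Algorithm~\ref{alg:1} therefore adds Gaussian noise before each new pass. The noise is large enough to mask the error left by the previous pass, and its variance shrinks by a factor $\rho$ each time. When $F_*>0$, the masking eventually fails. The auxiliary points $\z_k$ move by geometrically decreasing amounts, so they retain the accuracy reached by then, in the spirit of the method of \citet{Lepski90}. A final run on fresh samples converts small distance into small risk.

\begin{algorithm}[t]
\caption{Noisy Multi-pass Gradient Descent (NMGD)}\label{alg:1}
{\bf Input}: $L$, $\lambda$, $R$, $\rho$, $K$, $T_1$ and $T_2$
\begin{algorithmic}[1]
\STATE Draw $f_1,\ldots,f_{T_1}$ from $\P$, and define $\Phi$ by (\ref{eqn:pass})
\STATE Let $s_k=R/\sqrt{d\rho^k}$ for $k\geq0$, and set $\x_0=0$ and $\y_0=\z_0=\Phi(\x_0)$
\FOR{$k=1$ to $K$}
\STATE Draw $\x_k\sim\N(\y_{k-1},s_k^2I)$, and compute $\y_k=\Phi(\x_k)$
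\STATE Let $\z_k$ be the projection of $\y_k$ onto the ball of radius $2s_k$ around $\z_{k-1}$
\ENDFOR
\STATE From $\w_1=\z_K$, run $T_2$ steps of projected SGD on fresh samples, with $\eta_t=\frac{2}{\lambda(t+4\kappa)}$
\RETURN the average $\wt$ of $\w_1,\ldots,\w_{T_2}$ with weights proportional to $t+4\kappa-1$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let $\epsilon>0$, $\delta\in(0,1)$ and $\rho\geq4$, and choose
\begin{equation}\label{eqn:para}
K=\Big\lfloor\log_\rho\Big(1+\frac Md\Big)\Big\rfloor,\qquad T_1\geq\tau\ln\frac{16\rho H}{\delta},\qquad T_2\geq4\kappa.
\end{equation}
Under Assumptions~\ref{ass:1}--\ref{ass:4}, with probability at least $1-\delta$, the output of Algorithm~\ref{alg:1} obeys
\[
F(\wt)-F_*\leq\epsilon+\frac{2^{16}\kappa F_*}{\delta^2T_2}.
\]
\end{thm}

Taking $\rho=4$ and $T_2=\lceil4\kappa\rceil$, and comparing with Theorem~\ref{thm:lower}, we obtain the sample complexity.
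\begin{cor}\label{cor:exact}
Let $\epsilon\leq\lambda R^2/10$ and $\delta\leq1/4$. Let $T_*$ be the least sample size with which some algorithm attains excess risk at most $\epsilon$, with probability at least $1-\delta$, on every problem satisfying Assumptions~\ref{ass:1}--\ref{ass:4} with $F_*=0$. Then
\[
\left|T_*-\tau\ln\left(\frac d\delta\ln\Big(1+\frac{\lambda R^2}{d\epsilon}\Big)\right)\right|\leq11\kappa.
\]
\end{cor}

\paragraph{Remark 3} To express this as a convergence rate, let $\kappa\geq2$, $\delta\leq1/4$ and $T\geq4\kappa$. Solving $H=c\delta q^{-T}$ for $\epsilon$ gives
\[
\epsilon_c(T)=\frac{\lambda R^2/d}{\exp(c\,\delta q^{-T}/d)-1}.
\]
Since $q^{\lceil4\kappa\rceil}\geq2^{-9}$, the accuracy $\epsilon_c(T)$ with $c=2^{-15}$ is attainable from $T$ samples when $F_*=0$. No accuracy below $\min\{\epsilon_{800}(T),\lambda R^2/10\}$ is attainable. Up to $T\approx\tau\ln(d/\delta)$, the function $\epsilon_c(T)$ is of order $\lambda R^2q^T/\delta$, which is a linear rate. Beyond that point it decreases \emph{doubly exponentially}: asymptotically, every $\tau\ln2$ further samples double the number of correct digits.

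\paragraph{Remark 4} NMGD does not need to know $F_*$. For constant $\delta$ and $T_1=T_2=T/2\geq4\kappa$, its excess risk is
\[
O\left(\frac{\lambda R^2/d}{\exp(c\,e^{T/(2\kappa)}/d)-1}+\frac{\kappa F_*}{T}\right)
\]
for a constant $c>0$. We have not optimized the factor $\delta^{-2}$ in Theorem~\ref{thm:upper}.

\subsubsection{Comparisons with Previous Results}
At $F_*=0$ and constant confidence, the guarantees of \citet{ZZ19} and \citet{Stich19} need a sample size of order $\kappa\ln(1/\epsilon)$. Corollary~\ref{cor:exact} shows when this can be improved.
\begin{compactitem}
\item If $d\geq M$, then $H=\Theta(M)$. Hence the linear rate is the best dimensionality-independent guarantee, and its optimal ratio is exactly $1-1/\kappa$.
\item If $d=M^{o(1)}$ as $M\to\infty$, then $\ln H=o(\ln M)$, and the linear rate is suboptimal by an unbounded factor in the sample size.
\end{compactitem}
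The lower bound of \citet{WS21} vanishes at $F_*=0$ once $T>\kappa/2$, whereas Theorem~\ref{thm:lower} applies to every $T$. Relative to the SAA bounds of \citet{ZYJ17}, the product $d\log(1/\epsilon)$ in the sample size is replaced by its logarithm.

The random functions in Theorem~\ref{thm:lower} are non-convex, which the setting of \citet{ZZ19} permits. The next proposition, proved in Appendix~\ref{sec:convex}, shows that this is unavoidable. The term $\tau\ln\ln(1/\epsilon)$ is thus the cost of assuming convexity only in expectation.
\begin{prop}\label{prop:convex}
Suppose that Assumptions~\ref{ass:1}--\ref{ass:3} hold, $F_*=0$, and $f$ is almost surely convex. With probability at least $1-2dq^T$, the point $\w_*$ is the only minimizer of $\sum_{t=1}^Tf_t$ over $\W$.
\end{prop}

\subsection{The Number of Gradients and Passes}
NMGD saves samples by making many passes. We now show that the passes are necessary.

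\subsubsection{A Lower Bound for First-order Algorithms}
A first-order algorithm has access to an unlimited sequence of samples $f_1,f_2,\ldots$. It adaptively makes queries $(t,\w)$, each answered by $f_t(\w)$ and $\nabla f_t(\w)$. It may be randomized, and it may use the same $t$ any number of times.

\begin{thm}\label{thm:query}
Let $d\geq1$, $\kappa\geq2$ and $0<\epsilon\leq\lambda R^2/10$. For every first-order algorithm making at most $Q$ queries, there is a distribution satisfying Assumptions~\ref{ass:1}--\ref{ass:4} with $F_*=0$ such that
\[
\Pr\big[F(\wt)-F_*>\epsilon\big]\geq\frac12\Big(1-\frac{63\,Q}{\kappa\ln(1+M)}\Big).
\]
\end{thm}

We say that an algorithm uses $P$ passes if it queries each sample at most $P$ times. The following corollary is proved in Appendix~\ref{sec:passes}.
\begin{cor}\label{cor:passes}
Let $\kappa\geq2$, $\epsilon\leq\lambda R^2/10$, $P\geq1$ and $\bar F\geq0$. Over the problems satisfying Assumptions~\ref{ass:1}--\ref{ass:4} with $F_*\leq\bar F$, the least sample size with which a $P$-pass algorithm attains excess risk $\epsilon$ with probability $3/4$ is
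\[
\Theta\Big(\kappa\ln H+\frac\kappa P\ln M+\frac{\kappa\bar F}{\epsilon}\Big),
\]
where the implied constants are absolute.
\end{cor}

\paragraph{Remark 5} For $\bar F=0$, the choice $P=\lceil\ln M/\ln H\rceil$ uses $O(\kappa\ln H)$ samples and $O(\kappa\ln M)$ gradients. So a single algorithm has the optimal order in both resources.

\subsubsection{Comparisons with Previous Results}
The case $P=1$ is SA. There, Theorem~\ref{thm:query} shows that the linear rate of \citet{ZZ19} can be improved only in the constant of its exponent, even at constant confidence. The chain constructions of \citet{ACD19} and \citet{NDDG26} need a dimensionality that grows with the query budget, while our instance is one-dimensional.

\section{Analysis}
Both lower bounds come from one family of scalar functions. The upper bound combines the usual analysis of SGD with a change of measure.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
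\paragraph{The tree.} Consider the infinite binary tree whose nodes are the finite words over $\{-,+\}$. The root is $\emptyset$, the children of $v$ are $v-$ and $v+$, and $|v|$ is the depth of $v$. Given $r>0$, define
\[
r_k=24^{-k}r,\qquad c_\emptyset=0,\qquad c_{v\pm}=c_v\pm r_{|v|}/2.
\]
For $v\neq\emptyset$, let $I_v$ and $J_v$ be the closed intervals with center $c_v$ and radii $r_{|v|}$ and $12r_{|v|}$, respectively. Let $I_\emptyset=J_\emptyset=\R$. For every $v$, the intervals $J_{v-}$ and $J_{v+}$ are the two halves of $[c_v-r_{|v|},c_v+r_{|v|}]\subseteq I_v$, and
\begin{equation}\label{eqn:gap}
\dist(c_v,I_{v\pm})=\tfrac{11}{24}\,r_{|v|}.
\end{equation}

\paragraph{Labels and coins.} A labeling $\sigma$ assigns a \emph{label} $\sigma_v\in\{-,+\}$ to each node. The \emph{true path} starts at the root and always moves from $v$ to $v\sigma_v$. The intervals $I_v$ along it shrink to a point $x_\sigma\in[-r,r]$.

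Given $p\in(0,1)$ and $\theta\in(0,1]$, we draw \emph{coins} $b_v\in\{0,1\}$ independently of $\sigma$. The coin of the root is Bernoulli$(p)$. Every other node independently copies the coin of its parent with probability $1-\theta$, and otherwise draws a new Bernoulli$(p)$ coin. The labels specify the problem, and each sample has its own coins.

For $x\in\R$, the \emph{walk toward $x$} starts at the root. At a node $v$, it reads $b_v$ and proceeds as follows.
\begin{compactitem}
\item If $b_v=1$, it also reads $\sigma_v$ and moves to $v\sigma_v$.
\item If $b_v=0$, it moves to $v+$ when $x\geq c_v$, and to $v-$ otherwise.
\end{compactitem}
The following lemma is the core of the construction.

\begin{lemma}\label{lem:construct}
Suppose that
\begin{equation}\label{eqn:ptheta}
p-\tfrac12\theta p(1-p)=1/\kappa.
\end{equation}
For every $\sigma$ and almost every $b$, there is a function $g_{\sigma,b}:\R\to[0,\infty)$ with the following properties.
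\begin{compactenum}[(a)]
\item $g_{\sigma,b}$ is $L$-smooth and $g_{\sigma,b}(x_\sigma)=0$.
\item $\E_b[g_{\sigma,b}]$ is $\lambda$-strongly convex on $\R$.
\item $g_{\sigma,b}(x)$ and $g'_{\sigma,b}(x)$ are determined by $x$ and by the coins and labels read in the walk toward $x$. In particular, $g_{\sigma,b}$ does not depend on the labels of nodes whose coin is $0$.
\end{compactenum}
\end{lemma}

\paragraph{The instance.} Let $d'$ be an integer with $1\leq d'\leq\min\{d,M/10\}$, and set
\[
r=\frac{R}{\sqrt{d'}},\qquad m=1+\Big\lfloor\log_{576}\frac{M}{10d'}\Big\rfloor.
\]
Since $576^{m-1}\leq M/(10d')<576^m$, we have
\begin{equation}\label{eqn:m}
\epsilon\leq\frac{\lambda r_{m-1}^2}{10},\qquad \ln\Big(1+\frac M{d'}\Big)\leq\ln11+m\ln576\leq9m.
\end{equation}
Given labelings $\sigma^1,\ldots,\sigma^{d'}$ of $d'$ trees, draw independent coin configurations $b^1,\ldots,b^{d'}$ and let
\begin{equation}\label{eqn:instance}
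f(\w)=\sum_{i\leq d'}g_{\sigma^i,b^i}(w_i)+\frac\lambda2\sum_{i>d'}w_i^2.
\end{equation}
By Lemma~\ref{lem:construct}, Assumptions~\ref{ass:1}--\ref{ass:4} hold, with $F_*=0$ and $\w_*=(x_{\sigma^1},\ldots,x_{\sigma^{d'}},0,\ldots,0)$.

If $F(\w)\leq\epsilon$, then strong convexity and (\ref{eqn:m}) give $|w_i-x_{\sigma^i}|\leq r_{m-1}/\sqrt5<\frac{11}{24}r_{m-1}$. Together with (\ref{eqn:gap}), this shows that for every node $v$ of depth less than $m$ on the true path of tree $i$,
\begin{equation}\label{eqn:decode}
F(\w)\leq\epsilon\quad\Longrightarrow\quad\operatorname{sign}(w_i-c_v)=\sigma_v^i.
\end{equation}

\paragraph{Hidden labels.} Call a node \emph{hidden} if its coin is $0$ in all $T$ samples.
\begin{lemma}\label{lem:hidden}
There are $p$ and $\theta$, depending only on $\kappa$ and $T$, that satisfy (\ref{eqn:ptheta}) and have the following property. For any labelings, the number $N$ of hidden nodes of depth less than $m$ on the $d'$ true paths satisfies
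\[
\Pr[N>0]\geq\frac{d'mq^T}{d'mq^T+10}.
\]
\end{lemma}

Use these $p$ and $\theta$, and draw all labels independently and uniformly. Give the algorithm all coins and the labels of all nodes that are not hidden. By Lemma~\ref{lem:construct}(c), this information determines $f_1,\ldots,f_T$. Conditionally on it, the remaining labels are still independent and uniform.

The event $N>0$ occurs exactly when following the known labels from some root leads to a hidden node of depth less than $m$. Take the first tree in which this happens. The node reached is on the true path and is determined by the given information, while its label is uniform and independent of the output. By (\ref{eqn:decode}), the algorithm fails with conditional probability at least $1/2$. Hence its failure probability, averaged over the labels, is at least $\frac12\Pr[N>0]$, and the same bound holds for some fixed labelings.

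Finally, take $d'=\min\{d,\lfloor M/10\rfloor\}$. If $d'=d$, then $d'm\geq H/9$ by (\ref{eqn:m}). Otherwise $d'm\geq\lfloor M/10\rfloor\geq M/20\geq H/20$. Substituting $d'm\geq H/20$ into Lemma~\ref{lem:hidden} proves the first claim. If the failure probability is at most $\delta\leq1/4$, that claim gives $Hq^T\leq400\delta/(1-2\delta)\leq800\delta$, which is the second.

\subsection{Proof of Lemma~\ref{lem:construct}}
\paragraph{Bumps.} For a node $v$ and a proper descendant $u$, define
\[
\phi_{v,u}(x)=\tfrac12\dist(x,I_u)^2,\qquad x\in I_v.
\]
If $v\neq\emptyset$, we extend this function beyond each endpoint of $I_v$. Let $h\leq2r_{|v|}$ be the distance from that endpoint to $I_u$. At distance $y\geq0$ past the endpoint, the value is
\[
\begin{cases}
\frac12h^2+hy-\frac14y^2, & 0\leq y\leq(2+\sqrt3)h,\\[2pt]
\frac14\big((2+2\sqrt3)h-y\big)^2, & (2+\sqrt3)h\leq y\leq(2+2\sqrt3)h,\\[2pt]
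0, & y\geq(2+2\sqrt3)h.
\end{cases}
\]
At $y=(2+\sqrt3)h$, the first two pieces both have value $3h^2/4$ and slope $-\sqrt3h/2$. Thus $\phi_{v,u}$ is nonnegative, continuously differentiable and piecewise quadratic. Since $(2+2\sqrt3)h<11r_{|v|}$, it vanishes outside $J_v$. Almost everywhere,
\begin{equation}\label{eqn:bump}
\phi''_{v,u}=1\text{ on }I_v\setminus I_u,\qquad |\phi''_{v,u}|\leq\tfrac12\text{ on }J_v\setminus I_v,\qquad \phi''_{v,u}=0\text{ elsewhere}.
\end{equation}

\paragraph{Selection of bumps.} Define a recursive procedure $\mathrm{Build}(v)$.
\begin{compactitem}
\item If $b_v=0$, call $\mathrm{Build}(v-)$ and $\mathrm{Build}(v+)$.
\item If $b_v=1$, follow the labels down from $v$ to the first node $u$ with $b_u=0$. Select the pair $(v,u)$, and call $\mathrm{Build}(u)$.
\end{compactitem}
Almost surely such a node $u$ exists for every $v$, because $\theta(1-p)>0$. We run $\mathrm{Build}(\emptyset)$ and set
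\[
g=g_{\sigma,b}=L\sum_{(v,u)\text{ selected}}\phi_{v,u}.
\]
The selected bumps with $|v|=k\geq1$ have disjoint supports, and satisfy $\phi_{v,u}\leq6r_k^2$ and $|\phi'_{v,u}|\leq2r_k$. Hence the series and the series of its derivatives converge uniformly.

\paragraph{Property (a).} The sets $J_v\setminus I_u$ of two different selected pairs meet in at most one point. Indeed, if the second pair is selected within the call $\mathrm{Build}(u)$ that follows the first pair $(v,u)$, then its set lies in $J_{u-}\cup J_{u+}\subseteq I_u$, because $b_u=0$. If neither pair follows the other, they come from the two calls made at some node $a$, and their sets lie in $J_{a-}$ and $J_{a+}$.

So, at almost every $x$, at most one selected bump has a nonzero second derivative. By (\ref{eqn:bump}), every partial sum is $L$-smooth, and therefore so is $g$.

Now consider a selected pair $(v,u)$. If $v$ is on the true path, then so is $u$, and $x_\sigma\in I_u$. If it is not, then $x_\sigma\notin J_v$. In both cases $\phi_{v,u}(x_\sigma)=0$, and thus $g(x_\sigma)=0$.

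\paragraph{Property (b).} The sets $A_a=I_a\setminus(I_{a-}\cup I_{a+})$ partition $\R$ up to a Cantor set of measure zero, and each meets the supports of only finitely many selected bumps. For $x\in A_a$, let $a'$ be the child of $a$ on the same side of $c_a$ as $x$. We claim that for almost every $x\in A_a$,
\begin{equation}\label{eqn:curv}
g''(x)\geq L\Big(b_a-\tfrac12(1-b_a)b_{a'}\Big).
\end{equation}

Suppose first that $\mathrm{Build}(a)$ is called and $b_a=0$. The pairs $(v,u)$ selected on the way to this call have $I_u\supseteq I_a$, so their bumps vanish on $I_a$. The bumps from other branches of the recursion vanish there too. A pair selected within $\mathrm{Build}(a)$ has either $v=a\pm$ or $J_v\subseteq I_{a-}\cup I_{a+}$. Hence only a bump with $v=a'$ can contribute at $x$, and it is selected only if $b_{a'}=1$. Since $x\notin I_{a'}$, (\ref{eqn:bump}) gives $g''(x)\geq-Lb_{a'}/2$, which is (\ref{eqn:curv}).

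In all other cases, let $v$ be the deepest node on the path from the root to $a$, including $a$, at which $\mathrm{Build}$ is called. Then $b_v=1$, since otherwise we would be in the first case or there would be a deeper call on this path. So a pair $(v,u)$ is selected. The node $u$ is not on the path, because $\mathrm{Build}(u)$ is called. It follows that $A_a\subseteq I_v\setminus I_u$, and so $g''(x)=L$. This proves (\ref{eqn:curv}).

We have $\E[b_a]=p$ and $\E[(1-b_a)b_{a'}]=\theta p(1-p)$. By (\ref{eqn:ptheta}), the right side of (\ref{eqn:curv}) has expectation $\lambda$. As $g'$ is Lipschitz, we can integrate (\ref{eqn:curv}) and then take expectations, which gives
\[
\E[g'(y)]-\E[g'(x)]\geq\lambda(y-x),\qquad x<y.
\]
The bound $|g'(x)|\leq L|x-x_\sigma|$ justifies differentiating under the expectation, and (b) follows.

\paragraph{Property (c).} The walk toward $x$ traces one branch of the recursion, and what it reads determines the pairs selected on that branch. Any other selected pair comes from a call $\mathrm{Build}(a\pm)$ that the walk did not enter at some node $a$ with $b_a=0$. Its bump is supported in the corresponding interval $J_{a\pm}$, whose interior does not contain $x$. That bump and its derivative therefore vanish at $x$.

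\subsection{Proof of Lemma~\ref{lem:hidden}}
By (\ref{eqn:curv}), curvature is lost whenever a coin $0$ is followed by a coin $1$. With independent coins, this loss would cost a constant factor in the sample size. We make such transitions rare enough to avoid that factor, but frequent enough to control the variance of $N$. Specifically, let
\[
\beta=\frac{1}{\max\{\kappa,T+1\}},\qquad p=1-\frac{q}{1+\beta/2},\qquad \theta=\frac\beta p.
\]
Then $\beta\leq1/\kappa\leq p<1$, so $\theta\leq1$. The identity $(1-p)(1+\theta p/2)=q$ is equivalent to (\ref{eqn:ptheta}). Each node is hidden with probability
\[
\pi=(1-p)^T\geq q^Te^{-\beta T/2}\geq q^T/2,
\]
and $\E[N]=d'm\pi$.

Fix one true path, and let $h_j$ indicate that its node of depth $j$ is hidden. In one sample, given that the coin at depth $j$ is $0$, the coin at depth $j+s$ is $0$ with probability $1-p+p(1-\theta)^s$. Let $B$ be a Binomial$(T,p)$ variable. For $s\geq1$,
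\[
\operatorname{Cov}(h_j,h_{j+s})=\pi\Big[\big(1-p+p(1-\theta)^s\big)^T-(1-p)^T\Big]=\pi\,\E\big[(1-\theta)^{sB};\,B\geq1\big].
\]
Summing the geometric series and using $(1-\theta)^B\leq1/(1+\theta B)$, we get
\[
\sum_{s\geq1}\operatorname{Cov}(h_j,h_{j+s})\leq\frac\pi\theta\,\E\Big[\frac1B;\,B\geq1\Big]\leq\pi\min\Big\{\frac1\theta,\ \frac{2}{\beta(T+1)}\Big\}.
\]
The last step uses $1/B\leq2/(B+1)$ and $\E[1/(B+1)]\leq1/((T+1)p)$.

If $\beta=1/(T+1)$, the minimum is at most $2$. If $\beta=1/\kappa$, then $p\leq1/\kappa+\beta/2=3\beta/2$, and the minimum is at most $3/2$. Since the trees are independent, $\operatorname{Var}(N)\leq d'm(\pi+4\pi)=5\E[N]$. By the Cauchy--Schwarz inequality,
\[
\Pr[N>0]\geq\frac{\E[N]^2}{\E[N^2]}\geq\frac{\E[N]}{\E[N]+5}\geq\frac{d'mq^T}{d'mq^T+10}.
\]

\subsection{Proof of Theorem~\ref{thm:upper}}
We start from two standard estimates for SGD on independent samples. They follow the arguments of \citet{LSB12} and \citet{Stich19}, and we include a proof because the exact value of $q$ matters.
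\begin{lemma}\label{lem:sgd}
Let $\chi=2F_*/\lambda$. Under Assumptions~\ref{ass:1}--\ref{ass:3}, every fixed $\x\in\R^d$ satisfies
\begin{equation}\label{eqn:contract}
\E\|\Phi(\x)-\w_*\|^2\leq q^{T_1}\|\x-\w_*\|^2+\chi.
\end{equation}
Moreover, with $\alpha=4\kappa/T_2$, the last stage of Algorithm~\ref{alg:1} started from a fixed $\w_1\in\W$ satisfies
\begin{equation}\label{eqn:average}
\E[F(\wt)]-F_*\leq\alpha^2\lambda\|\w_1-\w_*\|^2+2\alpha F_*.
\end{equation}
\end{lemma}

To handle the dependence between passes, we compare two laws of $(f_1,\ldots,f_{T_1},\x_1,\ldots,\x_\ell)$ for a fixed $\ell\leq K$. Let $\mu$ be the law produced by the algorithm. Let $\nu$ be the law under which the samples have the same distribution, but the points $\x_k\sim\N(\w_*,s_k^2I)$ are independent of the samples and of each other. Write $D_k=\|\Phi(\x_k)-\w_*\|^2$.
\begin{lemma}\label{lem:transfer}
For every $[0,1]$-valued function $U$ of $(f_1,\ldots,f_{T_1},\x_1,\ldots,\x_\ell)$,
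\[
\E_\mu[U]\leq2\E_\nu[U]+\sum_{k=1}^\ell\frac{\E_\nu[D_{k-1}]}{s_k^2}.
\]
\end{lemma}

\paragraph{Estimates under $\nu$.} Set $\gamma=\delta/16$, so that $\rho Hq^{T_1}\leq\gamma$ by (\ref{eqn:para}). Since $Kd\leq H$,
\begin{equation}\label{eqn:budget}
K\rho dq^{T_1}\leq\gamma.
\end{equation}
Also, $\rho^{-K}\leq\rho/(1+M/d)$ and $y/(1+y)\leq\ln(1+y)$ for $y\geq0$, so
\begin{equation}\label{eqn:last}
\lambda q^{T_1}ds_K^2=\epsilon Mq^{T_1}\rho^{-K}\leq\epsilon\rho q^{T_1}d\,\frac{M/d}{1+M/d}\leq\epsilon\rho Hq^{T_1}\leq\gamma\epsilon.
\end{equation}

Let $\ell$ be the largest $k\in\{1,\ldots,K\}$ with $s_k^2\geq\chi/\gamma$, and let $\ell=0$ if there is none. This index is deterministic and is used only in the analysis. By (\ref{eqn:contract}), and by $\|\x_0-\w_*\|^2\leq R^2=ds_0^2$ in the case $k=0$,
\begin{equation}\label{eqn:Dk}
\E_\nu[D_k]\leq q^{T_1}ds_k^2+\chi,\qquad 0\leq k\leq\ell.
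\end{equation}
With (\ref{eqn:budget}) and $\rho\geq4$, this gives
\begin{equation}\label{eqn:sum}
\sum_{k=1}^\ell\frac{\E_\nu[D_{k-1}]}{s_k^2}\leq\ell\rho dq^{T_1}+\sum_{k=1}^\ell\frac{\chi}{s_k^2}\leq\gamma+\frac43\gamma=\frac73\gamma.
\end{equation}
If $\ell<K$, then $q^{T_1}ds_\ell^2=\rho dq^{T_1}s_{\ell+1}^2\leq\chi$. If $\ell=K$, then (\ref{eqn:last}) applies. In both cases,
\begin{equation}\label{eqn:Dl}
\lambda\E_\nu[D_\ell]\leq\gamma\epsilon+4F_*.
\end{equation}

For $\ell\geq1$, let $\B$ be the event that $D_\ell>s_\ell^2$ or that $D_{k-1}>s_k^2$ for some $1\leq k\leq\ell$. For $\ell=0$, let $\B$ be empty. When $\ell\geq1$, (\ref{eqn:budget}) gives $dq^{T_1}\leq\gamma/4$. Markov's inequality, (\ref{eqn:Dk}) and (\ref{eqn:sum}) then yield
\begin{equation}\label{eqn:bad}
\nu(\B)\leq\frac14\gamma+\gamma+\frac73\gamma\leq4\gamma.
\end{equation}

\paragraph{The output outside $\B$.} Each $\z_k$ lies on the segment from $\z_{k-1}$ to $\y_k$, and hence in $\W$. Outside $\B$, both $\y_{k-1}$ and $\y_k$ are within $s_k$ of $\w_*$ for $1\leq k\leq\ell$. By induction, $\z_k=\y_k$ for all $k\leq\ell$. If $\ell<K$, then regardless of what the later passes return,
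\[
\|\z_K-\z_\ell\|\leq\sum_{k>\ell}2s_k\leq4s_{\ell+1}\leq4\sqrt{\chi/\gamma}.
\]
Thus $\lambda\|\z_K-\w_*\|^2\leq2\lambda D_\ell+64F_*/\gamma$ outside $\B$. Condition on everything before the last stage. By (\ref{eqn:average}) and $\alpha\leq1$, the conditional expected excess risk outside $\B$ is at most $2\alpha\lambda D_\ell+66\alpha F_*/\gamma$.

\paragraph{The failure probability.} Define
\[
\mathcal E=\epsilon+\frac{64\alpha F_*}{\gamma^2}=\epsilon+\frac{2^{16}\kappa F_*}{\delta^2T_2},\qquad U=\min\Big\{1,\ \mathbf 1_\B+\frac{2\alpha\lambda D_\ell}{\mathcal E}\Big\}.
\]
By Markov's inequality, the conditional probability that the excess risk exceeds $\mathcal E$ is at most $U+\frac{33}{32}\gamma$. Since $\alpha(\gamma\epsilon+4F_*)\leq\gamma\mathcal E$, inequalities (\ref{eqn:Dl}) and (\ref{eqn:bad}) give $\E_\nu[U]\leq6\gamma$. Lemma~\ref{lem:transfer} and (\ref{eqn:sum}) now imply
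\[
\Pr\big[F(\wt)-F_*>\mathcal E\big]\leq12\gamma+\frac73\gamma+\frac{33}{32}\gamma\leq16\gamma=\delta.
\]

\subsection{Proof of Lemma~\ref{lem:sgd}}
Assumptions~\ref{ass:1} and \ref{ass:2} give
\[
0\leq f\Big(\w-\frac1L\nabla f(\w)\Big)\leq f(\w)-\frac{1}{2L}\|\nabla f(\w)\|^2,
\]
so $\E\|\nabla f(\w)\|^2\leq2LF(\w)$. In particular, $\nabla F=\E[\nabla f]$ by dominated convergence.

Write $\Delta_t=\E\|\w_t-\w_*\|^2$ and $e_t=\E[F(\w_t)]-F_*\geq0$. By Assumption~\ref{ass:3},
\[
\langle\nabla F(\w_t),\w_t-\w_*\rangle\geq F(\w_t)-F_*+\frac\lambda2\|\w_t-\w_*\|^2.
\]
As the projection is nonexpansive, a step of size $\eta_t$ on an independent sample satisfies
\begin{equation}\label{eqn:step}
\Delta_{t+1}\leq(1-\eta_t\lambda)\Delta_t-2\eta_t(1-\eta_tL)e_t+2\eta_t^2LF_*.
\end{equation}
For $\eta_t=1/L$, this reads $\Delta_{t+1}\leq q\Delta_t+2F_*/L$. Iterating it proves (\ref{eqn:contract}).

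For $\eta_t=2/(\lambda(t+a))$ with $a=4\kappa$, we have $\eta_tL\leq1/2$, and (\ref{eqn:step}) gives
\[
e_t\leq\frac\lambda2\big[(t+a-2)\Delta_t-(t+a)\Delta_{t+1}\big]+\frac{4\kappa F_*}{t+a}.
\]
After multiplication by $t+a-1$, the bracketed terms telescope, and
\[
\sum_{t=1}^{T_2}(t+a-1)e_t\leq\frac\lambda2a^2\Delta_1+4\kappa F_*T_2.
\]
The weights sum to at least $T_2^2/2$, so (\ref{eqn:average}) follows from the convexity of $F$.

\subsection{Proof of Lemma~\ref{lem:transfer}}
Given the samples and the earlier points, $\x_k$ has law $\N(\Phi(\x_{k-1}),s_k^2I)$ under $\mu$ and $\N(\w_*,s_k^2I)$ under $\nu$. By the chain rule for the Kullback--Leibler divergence,
\[
\mathrm{KL}(\nu\,\|\,\mu)=\sum_{k=1}^\ell\frac{\E_\nu[D_{k-1}]}{2s_k^2}.
\]
We use the divergence in this direction because its expectations are taken under $\nu$, where every pass starts independently of the samples.

Identify $\mu$ and $\nu$ with their densities with respect to a common measure. Since $1-y\leq-\ln y$,
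\[
\int(\sqrt\mu-\sqrt\nu)^2=2\E_\nu\big[1-\sqrt{\mu/\nu}\big]\leq\mathrm{KL}(\nu\,\|\,\mu).
\]
To finish, multiply the pointwise inequality $\mu\leq2\nu+2(\sqrt\mu-\sqrt\nu)^2$ by $U$ and integrate.

\subsection{Proof of Theorem~\ref{thm:query}}
We use the instance (\ref{eqn:instance}) with $d'=1$, uniformly random labels, and $\theta=1$. All coins are then independent, and (\ref{eqn:ptheta}) becomes $p(1+p)=2/\kappa$. For $\kappa\geq2$, its positive solution has $p^2\leq2/5$, and hence
\begin{equation}\label{eqn:p}
\frac{2p}{1-p}=\frac{4}{\kappa(1-p^2)}\leq\frac7\kappa.
\end{equation}

Give the algorithm all coins and labels of depth at least $m$ in advance. Answer a query $(t,\w)$ with everything that the walk toward the first coordinate $w_1$, using the coins of sample $t$, reads at depths less than $m$. By Lemma~\ref{lem:construct}(c), this determines $f_t(\w)$ and $\nabla f_t(\w)$. The next variable to be read is always chosen from what is already known. Hence, conditionally on the history, the unread labels and coins are independent and keep their original laws.

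Condition on the history before one query. Call a visit of its walk \emph{open} if the visited node is on the true path, has depth less than $m$, and has a label that has not been read. For the analysis of this query only, expose the label at each open visit, so that we know whether the walk is still on the true path.

At an open visit, the coin is either unread or known to be $0$, because reading a coin $1$ also reads the label. Conditionally on everything exposed before the visit, the following two facts hold.
\begin{compactitem}
\item The walk reads the label with probability at most $p$.
\item With probability at least $(1-p)/2$, the coin is $0$ and the walk moves against the label, leaving the true path permanently.
\end{compactitem}
Let $V$ be the number of open visits. The walk leaves the true path at most once, so $\frac{1-p}{2}\E[V]\leq1$. The expected number of labels on the true path that this query reads for the first time is therefore at most $p\E[V]$, which is at most $7/\kappa$ by (\ref{eqn:p}).

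By Markov's inequality and (\ref{eqn:m}), the probability that $Q$ queries read all of the first $m$ labels on the true path is at most
\[
\frac{7Q}{\kappa m}\leq\frac{63\,Q}{\kappa\ln(1+M)}.
\]
On the complementary event, following the known labels from the root leads to a node of depth less than $m$ whose label is unread. This node is determined by the history, and its label is uniform. By (\ref{eqn:decode}), the algorithm fails with conditional probability at least $1/2$. Fixing a labeling whose failure probability is at least the average completes the proof.

\section{Conclusion and Future Work}
We have determined how far the small-risk rates of \citet{ZZ19} can be improved. Measured in gradient evaluations, their linear rate has the optimal order. Measured in samples at a prescribed confidence, it is optimal for roughly the first $\kappa\ln(d/\delta)$ samples, after which the best rate is doubly exponential. At zero minimal risk, our upper and lower bounds on the sample size differ by $O(\kappa)$.

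For $F_*>0$, our bounds match only up to constant factors and only at constant confidence. Also, the hard instances have second derivatives that oscillate at arbitrarily small scales. It would be interesting to know how the sample complexity depends on a modulus of continuity of the Hessians, and whether random reshuffling can replace the Gaussian noise in NMGD.

\appendix
\section{Proof of Proposition~\ref{prop:convex}}\label{sec:convex}
Define $\Phi$ by (\ref{eqn:pass}) with $T_1=T$. A gradient step of size $1/L$ on a convex $L$-smooth function is nonexpansive, and hence so is $\Phi$. Since $F_*=0$, almost surely $f_t(\w_*)=0$ for all $t$. Every minimizer $\z$ of $\sum_tf_t$ over $\W$ is then a common zero of the nonnegative functions $f_t$, so $\Phi(\z)=\z$.

Suppose that such a minimizer $\z\neq\w_*$ exists, and let $\mathbf u=(\z-\w_*)/\|\z-\w_*\|$. For a unit vector $\e$, as $s\downarrow0$,
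\[
\|\Phi(\w_*+s\e)-\w_*\|\geq\|\w_*-\z\|-\|\w_*+s\e-\z\|=s\langle\e,\mathbf u\rangle-o(s).
\]
Summing over the $2d$ signed coordinate vectors, we obtain
\[
\liminf_{s\downarrow0}\frac1{s^2}\sum_{\e}\|\Phi(\w_*+s\e)-\w_*\|^2\geq\sum_\e\max\{\langle\e,\mathbf u\rangle,0\}^2=1.
\]
For each fixed $s$, the expression under the limit has expectation at most $2dq^T$ by (\ref{eqn:contract}). By Fatou's lemma, a second minimizer exists with probability at most $2dq^T$.

\section{Proof of Corollary~\ref{cor:passes}}\label{sec:passes}
Note that $H\geq\ln11>2$ and $\kappa/2\leq\tau\leq\kappa$.

For the upper bound, apply Theorem~\ref{thm:upper} with $\delta=1/4$ and
\[
\rho=4\Big(1+\frac Md\Big)^{1/P},\quad T_1=\Big\lceil\tau\ln(256H)+\frac\tau P\ln\Big(1+\frac Md\Big)\Big\rceil,\quad T_2=\Big\lceil4\kappa+\frac{2^{20}\kappa\bar F}{\epsilon}\Big\rceil.
\]
Then $K+1\leq P$, and the excess risk is at most $2\epsilon$ with probability $3/4$. Replacing $\epsilon$ by $\epsilon/2$ changes $H$ and $M$ by a factor of at most $2$.

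For the lower bound, Theorem~\ref{thm:lower} gives $T\geq\tau\ln(H/200)$, and Theorem~\ref{thm:query} gives $PT\geq\kappa\ln(1+M)/126$. It remains to show that $T\geq\max\{\kappa/2,\kappa\bar F/(8\epsilon)\}$, which is a constant-confidence version of the bound of \citet{WS21}. Consider
\[
f(\w)=\frac L2\,b\,(w_1-a-\zeta)^2+\frac\lambda2\sum_{i\geq2}w_i^2,\qquad a=\pm2\sqrt{\epsilon/\lambda},
\]
where $b$ is Bernoulli$(1/\kappa)$ and $\zeta\sim\N(0,2F_*/\lambda)$ is independent of $b$. Assumptions~\ref{ass:1}--\ref{ass:4} hold, and $F(\w)=\frac\lambda2\|\w-a\e_1\|^2+F_*$. An $\epsilon$-optimal solution reveals the sign of $a$. Success with probability $3/4$ therefore requires a total variation distance of at least $1/2$ between the two laws of $(f_1,\ldots,f_T)$.
\begin{compactitem}
\item For $F_*=0$, this distance is at most $T/\kappa$, so $T\geq\kappa/2$.
\item For $F_*=\bar F>0$, the Kullback--Leibler divergence is at most $4T\epsilon/(\kappa\bar F)$, so Pinsker's inequality gives $T\geq\kappa\bar F/(8\epsilon)$.
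\end{compactitem}
Since $\max\{\kappa/2,\tau\ln(H/200)\}=\Omega(\kappa\ln H)$, the four lower bounds together have the claimed order.

\end{document}
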